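# Bayes Risk Bounds from Weak Dependence Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk bounds for reservoir computing use the weak dependence of the data to control the estimation error. To reach the Bayes risk, they need a separate regularity hypothesis on the target. We show that, in forecasting, this second hypothesis can be dropped. Suppose that a signal with $q$ values is a causal Bernoulli shift whose dependence coefficients decay like $e^{-\gamma\tau}$. Then it can be forecast from one trajectory of length $n$ with excess risk $n^{-\gamma/(\gamma+2\log q)+o(1)}$ over the Bayes functional of the infinite past, and this exponent is optimal. Nothing is assumed about the smoothness or dimension of the generating mechanism, and the Bayes functional need not have fading memory. A polynomial rate also holds for bounded real-valued signals observed in noise. The proof represents every such process by a matrix renewal equation of bounded size. For finite-valued signals, this also gives state-affine reservoirs of polynomial dimension that approximate the Bayes functional.

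## 1 Introduction

Reservoir computing forecasts a time series by feeding it to a state-space system and reading the prediction off the state. Gonon, Grigoryeva, and Ortega (2020) placed this method within statistical learning theory. They model the data as ***causal Bernoulli shifts***, that is, as functions of the past of an i.i.d. sequence (Wu, 2005; Dedecker et al., 2007), and assume that the influence of remote innovations decays. In this ***semi-agnostic*** setup they bound the estimation error within a class of reservoirs. They name the ***Bayes functional***, the best of all measurable predictors, as the final aim of learning, but regard it as generally out of reach.

Polynomial rates of convergence to the Bayes risk have so far required a second hypothesis, placed on the object to be learned. It may be a Fourier or Barron-type representation (Gonon et al., 2023, 2024), a continuity rate for the conditional law (Csiszár and Talata, 2010), an entropy bound for the regression function (Ziemann et al., 2022), or a logistic form (Aggarwal, 2026). Weak dependence does not provide such regularity. The Bayes functional of a function of two consecutive innovations can already be discontinuous (Example 3).

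Without a second hypothesis, much less is known. Consistent forecasts exist (Ornstein, 1978), but general functions of i.i.d. sequences admit no universal coding rate (Shields and Weiss, 1995). If the mutual information between past and future is bounded, Markov approximation gives the rate $1/\log n$ (Sharan et al., 2018). To our knowledge, this is the best uniform guarantee available for the processes studied here. The closest work is that of Han, Jiang, and Wu (2024), who find the optimal forecasting rates for finite-state hidden Markov models and for renewal processes.

Our main result is that *geometric weak dependence alone makes the Bayes risk attainable at a polynomial rate*. For a signal with $q$ values and dependence coefficients of order $e^{-\gamma\tau}$, the optimal exponent is

$$\beta^*=\frac{\gamma}{\gamma+2\log q},\tag{1}$$

for both the logarithmic and the quadratic loss. One procedure achieves every smaller exponent without knowing $\gamma$. The result is statistical: the procedure averages over a large finite family of models, and we make no claim of computational efficiency.

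The proof borrows several ideas. Decomposing a law into irreducible pieces comes from Ornstein–Zernike theory (Campanino et al., 2003), and eliminating a subspace through a memory kernel from Mori (1965). Products of signed matrices as process models are the observable operator models of Jaeger (2000). We also use Maurey's sampling argument (Pisier, 1981), dyadic restarts as in Veness et al. (2013), and the passage from coding to prediction of Yang and Barron (1999) and Han et al. (2024). The new ingredients are the renewal representation of an arbitrary geometric Bernoulli shift, with its sharp decay rate, and the matching lower bound.

The remaining sections proceed as follows:

- Section 2 fixes the notation and recalls state-affine systems.
- Section 3 states the assumptions, illustrates them, and defines the risk.
- Section 4 presents the renewal representation, the entropy bound that follows from it, and the upper and lower risk bounds.
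- Section 5 contains the proofs.

## 2 Preliminaries

### 2.1 Notation

We write $z_s^t=(z_s,\dots,z_t)$. Intervals of times are sets of integers, and $\oplus$ is addition modulo 2. Observations lie in a standard Borel space $\mathcal Z$ with a finite measure $\mu$. Densities and integrals on $\mathcal Z^\ell$ refer to $\mu^{\otimes\ell}$. For a matrix-valued function, $\|\cdot\|_1$ is the sum of the $L^1$ norms of its entries. The Hilbert–Schmidt norm is $\|\cdot\|_{\rm HS}$, and ${\rm KL}$ is relative entropy.

The letter $c$ denotes positive constants that may change from line to line. They depend only on the constants in the assumptions, the observation model, and the exponents fixed in the statement at hand.

### 2.2 State-affine systems and series of words

A ***state-affine system (SAS)*** is a recursion $\mathbf x_t=\mathsf A(z_t)\mathbf x_{t-1}+\mathsf b(z_t)$ with polynomial coefficients. It is ***contracting*** if the spectral norm of $\mathsf A(z)$ is bounded by a constant below one on the input set. For bounded inputs, it then has the echo state and fading memory properties.

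Fix a block length $b$. A ***series*** is a sequence $A=(A_L)_{L\ge0}$ in which $A_L$ is a measurable matrix-valued or operator-valued function on $\mathcal Z^{Lb}$. Series are multiplied by splitting words:

$$(AB)_L(z)=\sum_{j=0}^L A_j(z_1^{jb})\,B_{L-j}(z_{jb+1}^{Lb}).$$

If $A_0=0$, then $(I-A)^{-1}=\sum_{r\ge0}A^r$. This sum is finite in each degree $L$.

## 3 The learning problem for weakly dependent signals

### 3.1 Signals and observations

Let $(\xi_t)_{t\in\mathbb Z}$ be i.i.d. with an arbitrary law $\nu$ on an arbitrary standard Borel space. The ***signal*** is

$$S_t=G(\dots,\xi_{t-1},\xi_t)\in D\subset\mathbb R^d,$$

where $G$ is measurable. With $\tilde\xi$ an independent copy of $\xi$, its dependence coefficients are

$$\theta(\tau)=\mathbb E\big\|S_0-G(\dots,\tilde\xi_{-\tau-1},\tilde\xi_{-\tau},\xi_{-\tau+1},\dots,\xi_0)\big\|_2.$$

Our only hypothesis on the dynamics is Assumption 2 of Gonon et al. (2020).

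**Assumption 1.** There are $C>0$ and $\lambda=e^{-\gamma}\in(0,1)$ such that $\theta(\tau)\le C\lambda^\tau$ for all $\tau\ge1$.

The learner sees a process $Z$ obtained from the signal in one of two ways.

**Assumption 2 (digital observations).** The set $D$ has $q\ge2$ points, and $Z_t=S_t$.

**Assumption 3 (noisy observations).** We have $D=[-1,1]^d$. Given $\xi$, the $Z_t$ are independent with densities $w(\cdot\mid S_t)$. The function $w$ is known, jointly measurable, and satisfies

$$w\le1,\qquad \|w(\cdot\mid a)-w(\cdot\mid a')\|_1\le L_w\|a-a'\|_2.\tag{2}$$

We set $\kappa=\mu(\mathcal Z)\in[1,\infty)$. Digital observations also satisfy (2), with $\mu$ the counting measure, $\kappa=q$, and $w(z\mid a)=\mathbf 1_{z=a}$. This lets us treat both cases together. For a fixed observation model, $\mathcal P(C,\lambda)$ is the set of all laws of $Z$ allowed by Assumption 1.

**Example 1 (state-space systems in noise).** Let $X_t=F(X_{t-1},\xi_t)$ on a bounded complete separable metric space, where $F$ is a $\lambda$-contraction in its first argument. Let $S_t\in[-1,1]^d$ be a Lipschitz function of $X_t$. Then Assumption 1 holds, whatever the dimension of the state space. Adding independent $N(0,\sigma^2I)$ noise gives Assumption 3. Here $\mu$ has Lebesgue density $\sup_{a\in D}\phi_\sigma(z-a)$, where $\phi_\sigma$ is the noise density, and $\kappa=(1+\sigma^{-1}\sqrt{2/\pi})^d$.

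**Example 2 (rounded time series).** Take a real-valued, possibly unbounded, process satisfying Assumption 1, such as a stable autoregression with integrable innovations. Add i.i.d. noise with a bounded density and round to $q$ levels. Two signal values give different outputs with probability at most a constant times their distance. The result therefore satisfies Assumptions 1 and 2 with the same $\lambda$.

### 3.2 Risk and the Bayes functional

A ***forecast*** $H$ assigns to the sample $Z_{-n+1}^0$ a density for $Z_1$. Its risk is

$$R(H)=\mathbb E[-\log H(Z_1\mid Z_{-n+1}^0)].$$

The Bayes functional $p^*$ is the conditional density of $Z_1$ given the infinite past $Z_{-\infty}^0$. Its risk is the ***Bayes risk*** $R^*$, and $R(H)-R^*=\mathbb E\,{\rm KL}(p^*\|H)$.

For a bounded vector-valued $\varphi$, Pinsker's inequality gives

$$\mathbb E\Big\|\int\varphi H\,d\mu-\mathbb E[\varphi(Z_1)\mid Z_{-\infty}^0]\Big\|_2^2\le2\sup\|\varphi\|_2^2\,\big(R(H)-R^*\big).\tag{3}$$

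We prove upper bounds for the logarithmic loss and lower bounds for the quadratic loss. By (3), each then applies to both losses.

**Example 3 (short windows do not suffice).** Let $e_t$ be fair bits and $J_t$ Bernoulli variables with mean $1/(2\ell)$, all independent. Put

$$Z_t=(e_t\oplus e_{t-1},\ J_t,\ J_{t-1}e_{t-1}).$$

Then $\theta(\tau)=0$ for $\tau\ge2$. The infinite past determines $e_0$, and hence the last coordinate of $Z_1$. With probability at least $1/(4\ell)$, we have $J_0=1$ and $J_{-1}=\dots=J_{-\ell}=0$. On this event, the last $\ell$ observations say nothing about $e_0$.

Every function of those observations thus has quadratic excess risk at least $1/(16\ell)$. Predictors with a window of length $O(\log n)$ cannot beat the rate $1/\log n$ uniformly, even when the law is known.

## 4 Main Results

### 4.1 A renewal representation

The first result describes every law in $\mathcal P(C,\lambda)$ by matrices of a fixed size.

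**Proposition 1.** *Suppose that Assumption 2 or 3 holds, and let $\rho\in(\sqrt\lambda,1)$. There are integers $b,M$ and a constant $c$ such that every law in $\mathcal P(C,\lambda)$ admits a series $K$ of real $M\times M$ matrices, with $K_0=0$ and $V=(I-K)^{-1}$, satisfying:*

**(i)** $\sum_{L\ge1}\rho^{-Lb}\|K_L\|_1\le c$.

**(ii)** $\|V_L\|_1\le M^2$ *for all $L\geq 0$.*

**(iii)** *For $L\ge1$, the entry $(V_L)_{11}$ is the density of a random vector $Z'$ that can be coupled with $Z$ so that $\mathbb P(Z'_t\ne Z_t)\le c\lambda^t$ for $1\le t\le(L-1)b$.*

The rate is $\sqrt\lambda$ because one innovation can interact with the $k$ preceding observations and then be revealed during the $k$ following ones. An event of probability $\lambda^k$ can therefore tie together $2k$ observations. This explains the factor 2 in (1).

### 4.2 Metric entropy and approximation by reservoirs

Let $P_\ell$ be the density of $Z_1^\ell$. Define

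$$p_0=\frac{2\log q}{\gamma}\ \text{ under Assumption 2},\qquad p_0=6+\frac{2\log\kappa}{\gamma}\ \text{ under Assumption 3}.$$

**Proposition 2.** *Let $p>p_0$ and $\epsilon\in(0,1]$. There is a finite set $\mathcal Q_\epsilon$ of sequences $(Q_\ell)_{\ell\ge1}$ of probability densities, with $\log|\mathcal Q_\epsilon|\le c\epsilon^{-p}$, such that for every law in $\mathcal P(C,\lambda)$ some member satisfies*

$$\|P_\ell-Q_\ell\|_1\le\ell\epsilon\quad\text{for all }\ell\ge1.\tag{4}$$

For digital signals, these models can be run as reservoirs. Weak dependence thus controls the approximation error as well.

**Corollary 3.** *Suppose that Assumptions 1 and 2 hold. Let $p>p_0$ and $\epsilon\in(0,1]$. There is a contracting SAS of dimension at most $c\epsilon^{-1-2p}$, with a linear readout in $\mathbb R^q$, whose normalized positive part $\hat p$ satisfies $\mathbb E\|\hat p-p^*\|_1^2\le\epsilon$.*

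Here and below, a vanishing positive part is replaced by the uniform density.

### 4.3 Risk bounds

**Theorem 4.** *For each observation model there is a sequence of forecasts $H_n$, not depending on $C$ or $\lambda$, such that*

$$\sup_{\mathcal P(C,\lambda)}\big(R(H_n)-R^*\big)\le c\,n^{-\beta}\quad\text{for all }n\ge1.$$

*This holds for all $C>0$ and $\lambda\in(0,1)$, and*

**(i)** *under Assumption 2, for every $\beta<\gamma/(\gamma+2\log q)$;*

**(ii)** *under Assumption 3, for every $\beta<\gamma/(7\gamma+2\log\kappa)$.*

The theorem also applies to supervised learning, where the targets are no longer observed once training ends.

**Corollary 5.** *Let $Z_t=(X_t,Y_t)$ be input–target pairs satisfying Assumptions 1 and 2, and let $\beta<\beta^*$. Let $R^*_{\mathcal F}$ be the least logarithmic risk for $Y_0$ among all measurable functionals of $X_{-\infty}^0$. For every $m\ge1$, there is a rule that predicts $Y_m$ from the sample $Z_{-n+1}^0$ and the inputs $X_1^m$ with risk at most $R^*_{\mathcal F}+c\,m\,n^{-\beta}$. The rule does not depend on the law.*

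**Remark 6.** It matters that the test inputs continue the training trajectory. Take the process of Example 3 as input, and either $e_t$ or $1-e_t$ as target. The two Bayes functionals are complementary, while the two laws of the sample differ by at most $n/(2\ell)$ in total variation. No uniform rate is therefore possible for a general target on an independent test trajectory.

### 4.4 Lower bounds

For a class $\mathcal P$ of digital signals, define the minimax quadratic excess risk

$$\mathcal E_n(\mathcal P)=\inf_{\hat m}\sup_{\mathcal P}\mathbb E\big\|\hat m(Z_{-n+1}^0)-\mathbb E[Z_1\mid Z_{-\infty}^0]\big\|_2^2.$$

**Theorem 7.** *Under Assumption 2, for every $\lambda\in(0,1)$ and $\beta>\beta^*$ there are $C,c>0$ such that*

$$\mathcal E_n(\mathcal P(C,\lambda))\ge c\,n^{-\beta}\quad\text{for all }n\ge1.$$

*If $\lambda>1/q$, this holds for every $C>0$.*

Hence $\beta^*$ is the supremum of the exponents that Assumption 1 guarantees. When $\lambda>1/q$, each class $\mathcal P(C,\lambda)$ has minimax excess risk $n^{-\beta^*+o(1)}$ for both losses.

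**Remark 8.** Consider additive noise uniform on $[-\sigma,\sigma]^d$, with $1/\sigma$ an integer. Then $\kappa=(1+1/\sigma)^d$, and signals on a grid of $\kappa$ points can be recovered exactly, so Theorem 7 applies with $q=\kappa$. The exponent of $1/\epsilon$ in the sample size needed for excess risk $\epsilon$, in the worst case over $C$, therefore lies between $1+2\gamma^{-1}\log\kappa$ and $7+2\gamma^{-1}\log\kappa$. Thus Theorem 4(ii) is sharp to leading order for small noise.

Two simple variants of the lower bound show the role of Assumption 1. Neither algebraic decay nor mixing can replace it. Recall that a stationary process is ***1-dependent*** if $Z_{-\infty}^{-1}$ and $Z_1^\infty$ are independent, so that all its mixing coefficients vanish beyond lag one.

**Proposition 9.** *Let $n\ge2$.*

**(i)** *For the digital signals with $\theta(\tau)\le\tau^{-\alpha}$, where $\alpha>0$, we have $\mathcal E_n\ge c(\log n)^{-1-\alpha}$.*

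**(ii)** *For the stationary 1-dependent processes on $\{0,1\}^3$, we have $\mathcal E_n\ge c/\log n$.*

## 5 Appendices

### 5.1 Preliminary results

**Finite-memory versions of the process.** By Fubini's theorem, we can freeze the remote innovations to obtain measurable $D$-valued maps $G_\tau$ with $\mathbb E\|S_0-G_\tau(\xi_{-\tau+1}^0)\|_2\le\theta(\tau)$. For $s\le t$, put $S_{s,t}=G_{t-s+1}(\xi_s^t)$.

We couple the observations by rejection sampling (see Angel and Spinka, 2019). Let $\eta$ be an i.i.d. sequence of pairs $(z^i,y^i)$ with law $(\mu/\kappa)\otimes{\rm Unif}[0,1]$. Let $\Phi(a,\eta)$ be the first $z^i$ with $y^i<w(z^i\mid a)$. It has density $w(\cdot\mid a)$. Considering the first pair accepted for either $a$ or $a'$ gives

$$\mathbb P(\Phi(a,\eta)\ne\Phi(a',\eta))\le\frac{\|w(\cdot\mid a)-w(\cdot\mid a')\|_1}{\int\max(w(\cdot\mid a),w(\cdot\mid a'))\,d\mu}\le L_w\|a-a'\|_2.$$

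Take independent copies $\eta_t$, independent of $\xi$. We may assume that $Z_t=\Phi(S_t,\eta_t)$, and we set $Z_{s,t}=\Phi(S_{s,t},\eta_t)$. With $C_1=CL_w$,

$$\mathbb P(Z_{s,t}\ne Z_t)\le C_1\lambda^{t-s+1}.\tag{5}$$

**Information between past and future.** For probability densities $P$ and $Q$,

$$\int_{\{Q<P/2\}}P\le2\int(P-Q)_+=\|P-Q\|_1.\tag{6}$$

Let $h_\ell=\mathbb E[-\log P_\ell(Z_1^\ell)]$ and $h_0=0$.

**Lemma 10.** *There are $c_1,c_2>0$ such that, for all laws in $\mathcal P(C,\lambda)$ and all $\ell,\ell'\ge1$, the variable*

$$\imath=\log\frac{P_{\ell+\ell'}(Z_{-\ell+1}^{\ell'})}{P_\ell(Z_{-\ell+1}^0)\,P_{\ell'}(Z_1^{\ell'})}$$

*satisfies $\mathbb P(\imath>u)\le c_1e^{-c_2u}$ for $u\ge0$. Moreover, $h_{\ell+1}-h_\ell$ decreases to $R^*$, and $h_\ell\le\ell R^*+c$.*

**Proof.** Let $X=Z_{-\ell+1}^0$. Split $Z_1^{\ell'}$ into its first $\min(j,\ell')$ coordinates $Y'$ and the rest $Y''$. Write $p$ for densities. Since $w\le1$, we have $p(X,Y',Y'')\le p(X,Y'')$, and so

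$$\imath\le\log\frac{p(X,Y'')}{p(X)p(Y'')}+\log\frac{p(Y'')}{p(Y',Y'')}.$$

The vector $(Z_{1,t})_{j<t\le\ell'}$ is independent of $X$. By (5), it differs from $Y''$ with probability at most $c\lambda^j$. By (6), the first term therefore exceeds $\log2$ with probability at most $c\lambda^j$. The ratio in the second term has mean at most $\kappa^j$. Hence

$$\mathbb P(\imath>u)\le c\lambda^j+2\kappa^je^{-u},$$

and $j=\lfloor u/(1+\log\kappa)\rfloor$ gives the tail bound.

The conditional densities $p_\ell(z)=\mathbb E[w(z\mid S_1)\mid Z_{-\ell+1}^0]$ form a bounded martingale with limit $p^*(z)$. By concavity and bounded convergence, $h_{\ell+1}-h_\ell=-\mathbb E\int p_\ell\log p_\ell\,d\mu$ decreases to $R^*$. Finally, $h_\ell+h_{\ell'}-h_{\ell+\ell'}=\mathbb E\imath\le c$. Letting $\ell'\to\infty$ gives the last claim. ∎

### 5.2 Proof of Proposition 1

We show that the statement holds for every sufficiently large $b$ and, given $b$, every sufficiently large $M$.

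Let $I_i=[(i-1)b+1,ib]$ be the $i$-th block of times, and let $\zeta_i=(\xi_t)_{t\in I_i}$. Put $\mathcal H=L^2(\nu^{\otimes b})$. By appending an unused uniform variable to the innovations, we may assume that $\mathcal H$ is infinite-dimensional.

**Step 1: cutting the dependence.** A ***cut set*** is a set $\Gamma$ with $\{0,L\}\subset\Gamma\subset\{0,\dots,L\}$. For $1\le i\le L$, let $i^-$ be the largest element of $\Gamma$ strictly below $i$, and set

$$\pi_\Gamma(i)=\begin{cases}i^-,& i-i^-\le b,\\ i^-+1,& i-i^->b,\ i\notin\Gamma,\\ i-b,& i-i^->b,\ i\in\Gamma.\end{cases}\tag{7}$$

This is the earliest block that the signal in block $i$ is allowed to read. For $t\in I_i$, put $S_t^\Gamma=S_{s,t}$ and $Z_t^\Gamma=Z_{s,t}$, where $s=\min I_{\pi_\Gamma(i)}$. The last two cases of (7) keep long-range dependence away from the innovations in a cut.

For $z\in\mathcal Z^{Lb}$, let $W^\Gamma(z)$ be the integral operator on $\mathcal H$ with kernel

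$$W^\Gamma(z)(\zeta_0,\zeta_L)=\mathbb E\Big[\prod_{t=1}^{Lb}w(z_t\mid S_t^\Gamma)\,\Big|\,\zeta_0,\zeta_L\Big].$$

Define series $U$ and $T$ by $U_0=T_0=0$ and

$$U_L=W^{\{0,L\}},\qquad T_L=\sum_\Gamma(-1)^{|\Gamma|}W^\Gamma.$$

Between consecutive cuts $k<k'$, the signal reads only $\zeta_k,\dots,\zeta_{k'}$, by a rule that depends only on $k'-k$. So if $\Gamma$ has gaps $L_1,\dots,L_r$, and $z=z^1\cdots z^r$ is split accordingly, then

$$W^\Gamma(z)=U_{L_1}(z^1)\cdots U_{L_r}(z^r).$$

It follows that $T=U-U^2+U^3-\cdots$, or equivalently

$$U=\sum_{r\ge1}T^r.\tag{8}$$

**Step 2: cancellation.** Call an interval $[s,t]$, with $s<t$, ***active*** if $Z_{s,t}\ne Z_{s+1,t}$. By (5), this has probability at most $2C_1\lambda^{t-s}$. Disjoint intervals are active independently. The ***enlargement*** of $[s,t]$ is the set of integers within distance $(t-s)/b$ of it.

A block is ***covered*** if it lies in the enlargement of an active interval $[s,t]\subset[1,(L-1)b]$ with $t-s\ge b$. Let $\Omega_L$ be the event that all blocks $k$ with $b<k<L-b$ are covered. We claim that

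$$\int\|T_L(z)\|_{\rm HS}\le\kappa^{b^2+b}\,2^{L-1}\,\mathbb P(\Omega_L).\tag{9}$$

Call $i$ an ***edge block*** if $i\le b$ or $i=L$. We have $\pi_\Gamma(i)\ge1$ whenever $i>b$. Outside the edge blocks, $S_t^\Gamma$ therefore depends on neither $\zeta_0$ nor $\zeta_L$.

Let $b<k<L-b$ and $k\notin\Gamma$. By (7), adding $k$ to $\Gamma$ can only increase $\pi_\Gamma(i)$, and only in these cases:

- (a) $i=k$, with new value $k-b$;
- (b) $k<i\le k+b$, with new value $k$;
- (c) $i>k+b$ and $i\notin\Gamma$, with new value $k+1$.

In none of them is $i$ an edge block. Suppose that $Z_t^\Gamma$ changes for some $t\in I_i$. Moving the left endpoint one step at a time, we find an active interval $[s,t]$, where $s\ge1$ lies to the left of the block given by the new value. In case (b), this interval contains $I_k$ and $t-s\ge b$. In cases (a) and (c), it meets $I_k$ and $t-s>b^2$. In every case, block $k$ is covered.

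Thus, if $k$ is not covered, adding it to $\Gamma$ changes neither $S^\Gamma$ in the edge blocks nor $Z^\Gamma$ in the other blocks.

Now split $z=(z^e,z^o)$ into edge coordinates and other coordinates, and fix $z^e$. Let

$$\Psi^\Gamma=\prod_{t\text{ in an edge block}}w(z_t\mid S_t^\Gamma).$$

Regard $\Psi^\Gamma$ as a kernel in $(\zeta_0,\zeta_L)$ that is random through $\zeta_1,\dots,\zeta_{L-1}$. Its Hilbert–Schmidt norm is at most one. Put $\psi(z^o)=T_L(z)/\|T_L(z)\|_{\rm HS}$, with $0/0=0$. Then

$$\int\|T_L(z^e,z^o)\|_{\rm HS}\,\mu(dz^o)=\mathbb E\sum_\Gamma(-1)^{|\Gamma|}\big\langle\psi\big((Z^{\Gamma})^o\big),\Psi^\Gamma\big\rangle_{\rm HS}.$$

Off $\Omega_L$, choose an uncovered $k$ with $b<k<L-b$. The terms for $\Gamma\not\ni k$ and $\Gamma\cup\{k\}$ cancel. On $\Omega_L$, each of the $2^{L-1}$ terms is at most one in absolute value. Integrating over the at most $b^2+b$ edge coordinates proves (9).

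**Step 3: the probability of a covering.** On $\Omega_L$, enlargements cover at least $(L-2b-1)b$ integers. Take a minimal subcover and order it by left endpoints. Its odd-numbered members are pairwise disjoint, and so are its even-numbered members. The enlargement of $[s,t]$ has at most $(1+3/b)(t-s)$ points. Hence there is a family of disjoint active intervals, each with $t-s\ge b$, such that

$$\sum(t-s)\ge m_L:=\frac{(L-2b-1)b}{2+6/b}.$$

Fix $\lambda_1\in(\lambda,\rho^2)$ and put $\epsilon_b=2C_1\sum_{\tau\ge b}(\lambda/\lambda_1)^\tau$. A disjoint family uses each right endpoint at most once, so independence and a union bound give

$$\mathbb P(\Omega_L)\le\lambda_1^{m_L}\sum_{\text{disjoint families}}\ \prod_{[s,t]}2C_1(\lambda/\lambda_1)^{t-s}\le\lambda_1^{m_L}(1+\epsilon_b)^{Lb}.$$

This also holds when $m_L\le0$. As $b\to\infty$,

$$2^{1/b}(1+\epsilon_b)\lambda_1^{1/(2+6/b)}\longrightarrow\sqrt{\lambda_1}<\rho.$$

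By (9), for each large $b$ there is a finite $\Lambda$, uniform over $\mathcal P(C,\lambda)$, with

$$\sum_{L\ge1}\rho^{-Lb}\int\|T_L(z)\|_{\rm HS}\le\Lambda.\tag{10}$$

**Step 4: reduction to finite dimension.** For a series of operators, define

$$|A|=\sup_{\|f\|\le1}\sum_L\rho^{-Lb}\int\|A_L(z)f\|.$$

Integrating first over the word of the left factor shows that $|AB|\le|A|\,|B|$. By (10), $|T|\le\Lambda$, and the positive operator

$$\Sigma=\sum_{L\ge1}\rho^{-Lb}\int\frac{T_L(z)^*T_L(z)}{\|T_L(z)\|_{\rm HS}}$$

has trace at most $\Lambda$.

Choose orthonormal $e_1=1,e_2,\dots,e_M\in\mathcal H$ whose span contains the leading $M-1$ eigenvectors of $\Sigma$. Let $\Pi$ be the orthogonal projection onto this span, and let $\Pi^\perp=I-\Pi$. If $\Pi f=0$ and $\|f\|\le1$, the Cauchy–Schwarz inequality gives

$$\sum_L\rho^{-Lb}\int\|T_L(z)f\|\le\Lambda^{1/2}\langle f,\Sigma f\rangle^{1/2}\le\frac{\Lambda}{\sqrt M}.$$

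So $|T\Pi^\perp|\le\Lambda/\sqrt M\le1/2$ for $M\ge4\Lambda^2$. Define

$$K=\sum_{j\ge0}\Pi(T\Pi^\perp)^jT\Pi,\tag{11}$$

written as a series of matrices in the basis $(e_i)$. Then $|K|\le2\Lambda$, which gives (i) with $c=2\Lambda M^2$.

Insert $I=\Pi+\Pi^\perp$ between consecutive factors in (8), and break each product at the occurrences of $\Pi$. This gives $\Pi U\Pi=\sum_{r\ge1}K^r$. Hence, for $L\ge1$,

$$V_L(z)_{ij}=\mathbb E\Big[e_i(\zeta_0)\,e_j(\zeta_L)\prod_tw\big(z_t\mid S_t^{\{0,L\}}\big)\Big].\tag{12}$$

Each entry has $L^1$ norm at most one, which proves (ii). The entry $(1,1)$ is the density of $Z^{\{0,L\}}$. Since $\pi_{\{0,L\}}(i)\le1$ for $i<L$, (5) gives (iii). ∎

### 5.3 Proof of Proposition 2

Let $\delta\in(0,1/2)$, and let $L_0$ be the least integer with $\rho^{L_0b}\le\delta$. Then $L_0\le c\log(1/\delta)$, and

$$\sum_{L>L_0}\|K_L\|_1\le c\delta,\qquad \kappa^{L_0b}\le c\,\delta^{-\log\kappa/\log(1/\rho)}.$$

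The ratio $\log\kappa/\log(1/\rho)$ tends to $2\gamma^{-1}\log\kappa$ as $\rho\downarrow\sqrt\lambda$.

**Step 1: a finite list of kernels.** Fix $p'\in(p_0,p)$. We construct a list of at most $\exp(c\delta^{-p'})$ series $\widetilde K$, supported on $1\le L\le L_0$, such that each $K$ satisfies

$$\sum_L\|\widetilde K_L-K_L\|_1\le c\delta\tag{13}$$

for some member of the list.

*Digital observations.* The kernels $K_1,\dots,K_{L_0}$ consist of $N\le2M^2q^{L_0b}$ numbers bounded by $c$. Round them to multiples of $\delta/N$. The logarithm of the number of outcomes is at most $cN\log(N/\delta)$, which suffices for $\rho$ close to $\sqrt\lambda$.

*Noisy observations.* Let $J$ be the least integer with $(\Lambda/\sqrt M)^J\le\delta$. Dropping the terms $j>J$ in (11) costs at most $c\delta$. In the remaining terms, expand each $T$ by its definition and write $\Pi^\perp=I-\sum_ie_i\otimes e_i$.

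Each of the $L-1$ interior blocks is then a boundary between two factors $T$, a cut inside one factor, or neither. An entry of degree $L\le L_0$ is thus a signed sum of at most

$$B=3^{L_0}(M+1)^J$$

products of functions $\langle e_i,W^\Gamma e_{i'}\rangle$ on consecutive subwords. As in (12), each product is a signed mixture, of total mass at most one, of the densities $w_{\mathbf a}(z)=\prod_tw(z_t\mid a_t)$. For any $\upsilon>0$, taking $b$ and then $M$ large gives $B\le c\delta^{-2-\upsilon}$.

The entry is therefore the mean of a random function equal to $0$ or $\pm Bw_{\mathbf a}$. This function has $L^2$ norm at most $B$, because $w\le1$. Some average of $N$ independent copies is within $B/\sqrt N$ of the entry in $L^2$, and hence within $B(\kappa^{L_0b}/N)^{1/2}$ in $L^1$. Take

$$N=\lceil B^2\kappa^{L_0b}L_0^2\delta^{-2}\rceil,$$

and round every $a_t$ to a grid of mesh $\delta/(BL_0^2)$. By (2), the total error in each entry is at most $c\delta/L_0$, which gives (13). The logarithm of the number of outcomes is at most $cN\log^3(1/\delta)$. This is at most $c\delta^{-p'}$ for small $\upsilon$ and $\rho$ close to $\sqrt\lambda$.

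**Step 2: stability.** Put $\Delta=\widetilde K-K$ and $\widetilde V=(I-\widetilde K)^{-1}$. Then

$$\widetilde V-V=\sum_{r\ge1}V(\Delta V)^r.$$

A term of degree $L$ is specified by the starting blocks and the lengths of its $r$ factors $\Delta$. The starting blocks are distinct, so Proposition 1(ii) and (13) give

$$\|\widetilde V_L-V_L\|_1\le\sum_{r\ge1}\binom Lr M^{2(r+1)}(c\delta)^r\le M^2\big(e^{cM^2L\delta}-1\big).\tag{14}$$

**Step 3: densities.** Given $\ell$, set $L=L_0+\lceil\ell/b\rceil+1$. Let $F_\ell$ be the marginal of $(\widetilde V_L)_{11}$ on the coordinates $L_0b+1,\dots,L_0b+\ell$. If $\ell L_0\delta\le1$, then (14), Proposition 1(iii), and stationarity give

$$\|F_\ell-P_\ell\|_1\le cL\delta+c\lambda^{L_0b}\le c\,\ell L_0\delta.$$

Let $Q_\ell$ be the normalized positive part of $F_\ell$. This at most doubles the distance to $P_\ell$. If $\ell L_0\delta>1$, use $\|Q_\ell-P_\ell\|_1\le2$ instead. In both cases,

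$$\|Q_\ell-P_\ell\|_1\le c\,\ell\,\delta\log(1/\delta).$$

Taking $\delta$ to be a small constant times $\epsilon^{p/p'}$ completes the proof. ∎

### 5.4 Proof of Corollary 3

Use the construction above with an accuracy $\epsilon'$ in place of $\epsilon$. Define matrices $A(z)$ indexed by pairs $(i,v)$, where $i\le M$ and $v$ is a word of length less than $L_0b$. On reading the letter $z$, the pair $(i,v)$ has the following transitions:

- to $(i,vz)$ with weight one, if $|vz|<L_0b$;
- to each $(j,\emptyset)$ with weight $\widetilde K_L(vz)_{ij}$, if $|vz|=Lb$.

These matrices have size at most $c(\epsilon')^{-p}$. The diagonal entry of $A(z_1)\cdots A(z_{Lb})$ at $(1,\emptyset)$ equals $\widetilde V_L(z)_{11}$. Summing out the unwanted coordinates gives vectors $\alpha,\omega$ with

$$F_{\ell+1}(z)=\alpha^\top A(z_1)\cdots A(z_{\ell+1})\,\omega.$$

Consider the recursion

$$\mathbf x_t^{(j)}=A(Z_t)^\top\mathbf x_{t-1}^{(j-1)},\qquad 1\le j\le\ell,\qquad \mathbf x_t^{(0)}\equiv\alpha.$$

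It is a SAS, since every function on a finite set is a polynomial. Multiplying $\mathbf x^{(j)}$ by the $j$-th power of a small constant makes it contracting. The readout $z\mapsto(\mathbf x_0^{(\ell)})^\top A(z)\omega$ is linear in the state. Its normalized positive part $\hat p$ is the conditional law of the last letter under $Q_{\ell+1}$.

With $p_\ell$ as in Lemma 10, the triangle inequality gives

$$\mathbb E\|\hat p-p_\ell\|_1\le2\|Q_{\ell+1}-P_{\ell+1}\|_1\le2(\ell+1)\epsilon'.$$

That lemma also gives $\mathbb E\,{\rm KL}(p^*\|p_\ell)=h_{\ell+1}-h_\ell-R^*\le c/\ell$. By Pinsker's inequality, $\mathbb E\|\hat p-p^*\|_1^2\le c(\ell\epsilon'+1/\ell)$. Take $\ell$ of order $1/\epsilon$ and $\epsilon'=\ell^{-2}$. ∎

### 5.5 Proof of Theorem 4

Fix $p>p_0$. Let $N$ be a power of two and put $\epsilon=N^{-1/(1+p)}$. The bound (4) is uninformative for $\ell\gg1/\epsilon$, so we allow the model to restart. For each member of $\mathcal Q_\epsilon$, define

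$$\bar Q_1=\tfrac12Q_1+\tfrac1{2\kappa},\qquad \bar Q_{2\ell}=\tfrac12Q_{2\ell}+\tfrac12\bar Q_\ell\otimes\bar Q_\ell.$$

Consider a member satisfying (4). For a dyadic interval $I\subset[1,N]$, put

$$D_I=\log\frac{P_{|I|}(Z_I)}{\bar Q_{|I|}(Z_I)}.$$

Call $I$ ***bad*** if $Q_{|I|}(Z_I)<P_{|I|}(Z_I)/2$. By (4) and (6), this has probability at most $|I|\epsilon$.

If $I$ is not bad, then $D_I\le\log4$. If $I$ is a singleton, then $D_I\le\log(2\kappa)$. If $I$ has halves $I'$ and $I''$, then

$$D_I\le\log2+\imath_I+D_{I'}+D_{I''},$$

where $\imath_I$ is the variable of Lemma 10 for these halves. Set $\imath_I=0$ for singletons. Induction on the length gives

$$D_{[1,N]}\le\log4+\sum_{I\text{ bad}}\big(\log(8\kappa)+(\imath_I)_+\big).$$

With $u=c_2^{-1}\log N$, Lemma 10 gives

$$\mathbb E[(\imath_I)_+\mathbf 1_{I\text{ bad}}]\le u|I|\epsilon+\mathbb E(\imath_I-u)_+\le u|I|\epsilon+c/N.$$

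There are fewer than $2N$ dyadic intervals, and their total length is $N(1+\log_2N)$. Therefore

$${\rm KL}(P_N\|\bar Q_N)\le c+cN\epsilon\log^2(2N).$$

Average $\bar Q_N$ uniformly over $\mathcal Q_\epsilon$. This adds at most $c\epsilon^{-p}$ to the bound. Next, average over all admissible rational triples $(C,\lambda,p)$, with positive weights that do not depend on $N$. This adds a constant. The resulting density $Q_N^*$ depends only on $N$ and the observation model. Approximating $C$ and $\lambda$ from above by rationals, we obtain

$$\sup_{\mathcal P(C,\lambda)}{\rm KL}(P_N\|Q_N^*)\le cN^{1-\beta}\quad\text{for every }\beta<\frac1{1+p_0}.\tag{15}$$

The number $1/(1+p_0)$ is the threshold stated in (i) and (ii).

Finally, we use the averaging device of Han et al. (2024). Let $N$ be the largest power of two not exceeding $n+1$. Write $Q^*_{N,j}$ for the conditional density, under $Q_N^*$, of coordinate $j+1$ given the first $j$ coordinates. Define

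$$H_n(z\mid Z_{-n+1}^0)=\frac1N\sum_{j=0}^{N-1}Q^*_{N,j}(z\mid Z_{-j+1}^0).$$

Jensen's inequality and stationarity, followed by Lemma 10 and (15), give

$$R(H_n)\le\frac1N\mathbb E[-\log Q_N^*(Z_1^N)]=\frac{h_N+{\rm KL}(P_N\|Q_N^*)}{N}\le R^*+cn^{-\beta}.\qquad∎$$

### 5.6 Proof of Corollary 5

Apply $H_n$ successively, each time to the latest $n$ values, to define a law $\widehat P$ for $Z_1^m$ given the sample. By the chain rule and stationarity,

$$\mathbb E\,{\rm KL}\big(\text{law of }Z_1^m\text{ given }Z_{-\infty}^0\ \big\|\ \widehat P\big)=m\,(R(H_n)-R^*).$$

Predict $Y_m$ by its conditional law given $X_1^m$ under $\widehat P$. Marginalizing and conditioning do not increase the expected relative entropy. The risk is therefore at most $cmn^{-\beta}$ plus the conditional entropy of $Y_m$ given $(Z_{-\infty}^0,X_1^m)$. This is no larger than its conditional entropy given $X_{-\infty}^m$, which is $R^*_{\mathcal F}$. ∎

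### 5.7 Proof of Theorem 7

**Construction.** Label the points of $D$ by $0,\dots,q-1$. Fix integers $k\ge g\ge2$ and put $\ell=k+g+3$. Let $\mathcal W$ be the set of words of length $k$ with the letter 1 in the first position, in the last position, and in every position divisible by $g$. These words do not contain $0^g$, and $|\mathcal W|\ge q^{k-k/g-2}$. Let $\delta>0$ satisfy

$$8\ell\delta\le1,\qquad 4n\delta\le|\mathcal W|^2.\tag{16}$$

The innovation at time $t$ has four independent components: a uniform letter $u_t$, a uniform word $B_t\in\mathcal W$, a fair bit $e_t$, and a Bernoulli variable $J_t$ with mean $\delta$. Times with $J_t=1$ are ***triggers***.

The ***background*** is $v_t=u_t$, except that $v_t=1$ when $u_{t-g+1}^t=0^g$. It never contains $0^g$. Put $A_s=v_{s-k}^{s-1}$. For a Boolean function $f$ of two words, the ***burst*** at time $s$ is the following word of length $\ell$:

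$$0^g\ \ 1\ \ \chi_s\ \ B_s\ \ e_s,\qquad\text{where }\chi_s=e_s\oplus f(A_s,B_s).$$

If the latest trigger $s\le t$ satisfies $t-s<\ell$, let $Z_t$ be letter number $t-s+1$ of its burst. Otherwise let $Z_t=v_t$. Every trigger starts an occurrence of $0^g$ in $Z$, even if another trigger interrupts it.

**Dependence.** The letter $Z_t$ depends only on the innovations in $[t-k-2g,t]$. It equals $v_t$ except with probability at most $\ell\delta$. In turn, $v_t$ depends on $g$ innovations and equals $u_t$ except with probability $q^{-g}$. Hence, for every $f$,

$$\theta(\tau)\le2\,{\rm diam}(D)\,\big(q^{-g}\mathbf 1_{\tau<g}+\ell\delta\,\mathbf 1_{\tau\le k+2g}\big).\tag{17}$$

**The Bayes forecast.** Let $s_0=2-\ell$, so that a burst starting at $s_0$ ends at time 1. Let $E$ be the observable event that $Z_0=1$ and that $0^g$ occurs exactly once in $Z_{s_0-k-\ell}^0$, starting at $s_0$.

On $E$, no time in $[s_0-k-\ell,0]$ other than $s_0$ can be a trigger. The time $s_0$ must be one, since the background avoids $0^g$. So $A_{s_0}$, $\chi_{s_0}$, and $B_{s_0}$ are all displayed, and for known $f$ they determine $e_{s_0}$. On $E$, the conditional law of $Z_1$ given the infinite past thus assigns mass $1-\delta$ to the letter $e_{s_0}$ and the remaining mass $\delta$ to the letter 0.

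**An event on which the sample is uninformative.** Every $a\in\mathcal W$ satisfies $\mathbb P(A_s=a)\ge q^{-k}$. At least half of these words satisfy $\mathbb P(A_s=a)\le2/|\mathcal W|$. Call the set of such words $\mathcal W'$. Let $E'$ be the event that:

1. $s_0$ is the only trigger in $[s_0-k-2\ell,0]$;
2. $A_{s_0}\in\mathcal W'$;
3. no trigger $s\in[-n-\ell,s_0-1]$ has $(A_s,B_s)=(A_{s_0},B_{s_0})$.

Then $E'\subset E$. The first two conditions are independent, with probabilities at least $\delta(1-\delta)^{4\ell}\ge\delta/2$ and $q^{-k/g-2}/2$. Given them, at most $n$ times $s$ can violate the third, all with $s<s_0-k-2\ell$. For such $s$, the triple $(J_s,A_s,B_s)$ is independent of those conditions and of $(A_{s_0},B_{s_0})$. Each violation has probability at most $2\delta/|\mathcal W|^2$. By (16),

$$\mathbb P(E')\ge\tfrac18\,\delta\,q^{-k/g-2}.$$

Now draw $f$ uniformly at random. Flip both $e_{s_0}$ and the value $f(A_{s_0},B_{s_0})$. This involution preserves the joint law of $(f,\xi)$ and the event $E'$. On $E'$, it leaves the sample $Z_{-n+1}^0$ unchanged. It moves the Bayes point forecast by $1-\delta$ times the distance between the points labelled 0 and 1. Every $\hat m$ therefore has, for some $f$, quadratic excess risk at least

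$$c\,\delta\,q^{-k/g},\tag{18}$$

where $c$ depends only on $D$.

**Parameters.** Fix $g$ and take $\delta=\lambda^{k+2g}/\ell^2$. By (17),

$$\theta(\tau)\le2\,{\rm diam}(D)\big((q\lambda)^{-g}+\ell^{-1}\big)\lambda^\tau.$$

The constant is bounded uniformly in $k$. If $q\lambda>1$, it is arbitrarily small for large $g$. Conditions (16) hold for some

$$k=\frac{\log n}{\gamma+2(1-1/g)\log q}+O(1).$$

Then (18) is at least $c\,n^{-\beta_g}/\log^2(2n)$, where

$$\beta_g=\frac{\gamma+g^{-1}\log q}{\gamma+2(1-1/g)\log q}.$$

Since $\beta_g\to\beta^*$, we can choose $g$ with $\beta_g<\beta$. ∎

### 5.8 Proof of Proposition 9

**Part (i).** In the preceding construction, take $g=k$ and let $\delta$ be a small constant times $k^{-1-\alpha}$. For large $k$, (17) gives $\theta(\tau)\le\tau^{-\alpha}$. Conditions (16) hold for some $k$ of order $\log n$, and (18) gives the claim.

**Part (ii).** Let $k=\lceil\log_2(2n)\rceil$. Take fair bits $u_t,e_t$ and Bernoulli variables $J_t$ with mean $1/k$, all independent. Call $[t-k,t]$ a ***window*** if $J_{t-k}^t=(1,0,\dots,0)$. Distinct windows are disjoint. For a Boolean function $f$, set

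$$v_t=e_{t-k}\oplus\dots\oplus e_{t-1}\oplus f(u_{t-k}^{t-1})$$

if $t$ ends a window, and $v_t=e_t$ otherwise. Let $Z_t=(J_t,u_t,v_t)$.

Given $(J,u)$, the sequence $v$ is uniform subject to one parity constraint per window. Deleting $v_0$ removes the constraint of any window containing 0. Every other constraint lies on one side of 0 and is determined by $(J,u)$ on that side. Hence $Z$ is 1-dependent.

With probability at least $c/k$, we have $J_{1-k}^0=(1,0,\dots,0)$. Given this, the word $u_{1-k}^0$ was used by a window ending within the sample with probability at most $n2^{-k}\le1/2$. If it was not, flipping $f$ at this word preserves the sample and changes $\mathbb E[v_1\mid Z_{-\infty}^0]$ by $1-1/k$. Averaging over a uniformly random $f$ gives $\mathcal E_n\ge c/k$. ∎
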